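\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}

\newtheorem{mydefinition}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\OI}{\mathrm{OI}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Oracle inequalities for non-bounded meta-models: an entropy characterization and the price of non-Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a regression function by a meta-model from an arbitrary class, when the inputs have a known atomless law and neither the class nor the errors are uniformly bounded. We characterize the possible $L^2$ oracle inequalities by one entropy condition on trimmed balls. Suppose that the ratio of the $L^2$ radius of the class to the remainder term is polynomial in the sample size $n$. Then the condition is necessary for Gaussian errors, up to a logarithmic factor. It is sufficient for all centered errors of bounded conditional variance, up to a factor $\exp(O(\sqrt{\log n}))$ in the sample size and in the risk, and up to logarithmic factors for convex symmetric classes. The factor $\exp(O(\sqrt{\log n}))$ is sharp: on some classes, Student errors cost that much more than Gaussian errors. For sub-Gaussian errors, regular Gaussian rates are preserved up to constants on every class.
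\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a pair $(X,Y)$ such that
\begin{equation}\label{model}
Y=m(X)+\sigma\varepsilon,\qquad \sigma\geq0.
\end{equation}
The input $X$ has a known atomless law $P$ on $\cX\subset\mathbb R^d$, the level $\sigma$ is known, and $m$ is an arbitrary element of $L^2(P)$. The norm of this space is denoted by $\|\cdot\|$. Given a class $\cF\subset L^2(P)$ of meta-models, one looks for an estimator $\widehat f$ that satisfies, with large probability, an oracle inequality
\begin{equation}\label{oi}
\|\widehat f-m\|\leq A\inf_{f\in\cF}\|m-f\|+\rho .
\end{equation}

In sensitivity analysis, the meta-models are sparse Hoeffding decompositions $f=f_0+\sum_v f_v(X_v)$, where each $f_v$ lies in a ball of a reproducing kernel Hilbert space (RKHS) \cite{DGRC}. Each term is bounded, but the sum has no bound independent of the number of terms. Let us recall what is known about \eqref{oi} in such situations.

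Koltchinskii and Yuan \cite{KY} treated sparse sums of RKHS functions under a global boundedness condition. Raskutti, Wainwright and Yu \cite{RWY}, for additive models, and Huet and Taupin \cite{HT}, for models with interactions, worked without that condition but with Gaussian errors.

Kamari, Huet and Taupin \cite{KHT} asked whether the Gaussian rate survives when the class is not globally bounded and the errors are neither Gaussian nor bounded. They studied the RKHS ridge group sparse estimator for errors with density proportional to $\exp(-|x|^\alpha)$, $\alpha>2$. Their bound needs an extra assumption, which forces the RKHS to be smoother as $\alpha$ grows.

Le Cam \cite{LC}, Birg\'e \cite{B83} and Yang and Barron \cite{YB} showed that metric entropy determines optimal rates. For the $L^2$ loss and a random design, this theory requires a uniformly bounded class. Birg\'e \cite{B04} showed that the requirement cannot simply be dropped.

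In this paper we take up the question of \cite{KHT} for all classes at once. We determine which inequalities \eqref{oi} are possible without any assumption of uniform boundedness or of equivalence of moments, and how the answer depends on the errors. In the first three statements below, $A$ is fixed and the $L^2$ radius of $\cF$ is at most a power of $n$ times $\rho$.
\begin{itemize}
\item An oracle inequality for Gaussian errors implies an entropy condition on \emph{trimmed} balls, with a logarithmic loss in $n$.
\item This condition implies an oracle inequality for all centered errors of bounded conditional variance. The loss in sample size and in risk is $\exp(O(\sqrt{\log n}))$ in general, and a power of $\log n$ for convex symmetric classes.
\item A loss $\exp(c\sqrt{\log n})$ does occur, for every estimator, on some classes with Student errors.
\item For sub-Gaussian errors, which include those of \cite{KHT}, a Gaussian rate $\rho_n\in[\sigma/\sqrt n,\sigma]$ with $n\rho_n^2$ non-decreasing is preserved up to constants, whatever the class.
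\end{itemize}
These are statements about what can be achieved. Our estimators are not computationally efficient, and we claim nothing about the ridge group sparse estimator itself.

Section \ref{sec:def} introduces the entropy condition, and Section \ref{sec:risk} contains the results. Section \ref{sec:arg} explains the main arguments and states three lemmas. The results are proved in Sections \ref{sec:p1} to \ref{sec:pc}, and the lemmas in Section \ref{sec:pl}.

\section{Meta-modelling and the trimmed entropy condition}\label{sec:def}

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Sample sizes are rounded up to integers.

\subsection{Errors and oracle inequalities}

We consider three nested families of errors:
\begin{itemize}
\item[$\cG$:] $\varepsilon$ is standard Gaussian and independent of $X$;
\item[$\cS$:] $E(e^{t\varepsilon}\mid X)\leq e^{t^2/2}$ for all real $t$;
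\item[$\cV$:] $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\leq1$.
\end{itemize}
The standardized errors of \cite{KHT} belong to $\cS$. Indeed, the logarithm of the ratio of their density to the Gaussian one is concave in $x^2$, and the variances agree. Hence $\varepsilon^2$ is smaller than a $\chi^2_1$ variable in the convex order, and $u\mapsto\cosh(t\sqrt u)$ is convex.

Let $\cF\subset L^2(P)$ be non-empty, and put $b(m)=\inf_{f\in\cF}\|m-f\|$.

\begin{mydefinition}
Let $A\geq1$, $\rho>0$, and let $\mathcal E$ be a family of errors. Property $\OI_{\mathcal E}(n,A,\rho)$ holds if some estimator $\widehat f$ based on $n$ observations, possibly randomized, satisfies
\[
\Pr\big(\|\widehat f-m\|\leq A\,b(m)+\rho\big)\geq 3/4
\]
for all $m\in L^2(P)$ and all errors in $\mathcal E$.
\end{mydefinition}

\subsection{Trimmed balls}

For $T\subset L^2(P)$, let $M(T,r)$ be the largest size of a subset of $T$ whose points are at mutual distances greater than $r$. An \emph{$r$-net} of $T$ is such a subset that is maximal for inclusion. Every point of $T$ is within $r$ of an $r$-net.

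For $0<\delta\leq1$, the trimmed norm of $g$ is
\[
\|g\|_{(\delta)}=\min\big\{\|g\one_{B^c}\|:\ P(B)\leq\delta\big\}.
\]
The minimum is attained on a set where $|g|$ is largest, and $\|g+g'\|_{(\delta)}\leq\|g\|_{(\delta)}+\|g'\|$. The trimmed ball with center $h\in\cF$ is
\begin{equation}\label{ball}
T(h,r,\delta)=\big\{f\in\cF:\ \|f-h\|_{(\delta)}\leq r+\sigma\sqrt\delta\big\}.
\end{equation}
The discarded set may depend on $f$. Note that $T(h,r,1)=\cF$.

\begin{mydefinition}
Let $K\geq1$ and $\rho>0$. Condition $\Ent(n,K,\rho)$ holds if
\begin{equation}\label{ent}
\log M\big(T(h,r,\delta),Kr\big)\leq n\delta
\quad\text{for all } h\in\cF,\ r\geq\rho,\ 0<\delta\leq1 .
\end{equation}
\end{mydefinition}

Both $\OI$ and $\Ent$ remain true when one of their three arguments increases. For $n\delta<\log2$, inequality \eqref{ent} says that the trimmed ball has diameter at most $Kr$.

\section{Risk bounds}\label{sec:risk}

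In the first two theorems we assume that $\|f\|\leq D$ for all $f\in\cF$ and that $\rho\leq D$. We write
\[
\ell=\log(3nD/\rho).
\]

\begin{theo}\label{th1}
If $\OI_\cG(n,A,\rho)$ holds, then $\Ent(Cn\ell,\,10A,\,\rho)$ holds.
\end{theo}

\begin{theo}\label{th2}
Assume $\Ent(n,K,\rho)$.
\begin{itemize}
\item[(i)] For every $L\geq2$, property $\OI_\cV(CnL\ell^2,A',A'\rho)$ holds with
\[
A'=(17K)^{J+1},\qquad J=\lceil\log(2n)/\log L\rceil .
\]
\item[(ii)] If $\cF$ is convex and $\cF=-\cF$, then $\OI_\cV(CK^2n\ell^3,A',A'\rho)$ holds with $A'=CK^2\sqrt\ell$.
\end{itemize}
\end{theo}

Together, these theorems bound the price of replacing Gaussian errors by errors that only have a variance.

\begin{coro}\label{co1}
Assume $\OI_\cG(n,A,\rho)$, with $n\geq2$ and $\sup_{f\in\cF}\|f\|\leq n^\kappa\rho$ for some $\kappa>0$. Then $\OI_\cV(\Lambda n,\Lambda,\Lambda\rho)$ holds with
\[
\Lambda=\exp\big(C'\sqrt{\log n}\big),
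\]
and with $\Lambda=C'\log^4n$ if $\cF$ is convex and symmetric. The constant $C'$ depends only on $A$ and $\kappa$.
\end{coro}

The next result shows that the trade-off between $L$ and $A'$ in Theorem \ref{th2}(i) belongs to the problem and not to our estimator.

\begin{theo}\label{th3}
Let $\sigma=1$ and $p\geq1$, and let $q$ be a positive density such that
\begin{equation}\label{tail}
q(y-a)\leq(2+a)^p\,q(y)\quad\text{for all } y\in\mathbb R,\ a\geq0 .
\end{equation}
There are $c>0$ and $n_0$, depending only on $p$, with the following property. For all $n\geq n_0$ and $\log n\leq L\leq n^c$, there are a finite class $\cF$ in the unit ball of $L^2(P)$ and $\rho\in[n^{-1/2},1]$ such that:
\begin{itemize}
\item[(i)] $\OI_\cS(n,300,\rho)$ holds;
\item[(ii)] if $\varepsilon$ has density $q$ and is independent of $X$, every estimator based on at most $nL$ observations satisfies
\[
\max_{m\in\cF}\ \Pr\Big(\|\widehat f-m\|\geq\rho\exp\Big(c\,\frac{\log n}{\log L}\Big)\Big)\geq\frac13 .
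\]
\end{itemize}
\end{theo}

Every rescaled Student density satisfies \eqref{tail} for some $p$. Taking $L=\exp(\sqrt{\log n})$, we see that the general bound of Corollary \ref{co1} is optimal up to the value of $C'$. This remains so for errors with any prescribed finite number of moments.

Sub-Gaussian errors behave differently. In the next theorem $\cF$ is arbitrary.

\begin{theo}\label{th4}
Let $\rho>0$, and let $I$ be the smallest integer $i\geq0$ such that $2^i\rho\geq\sigma$. If $\OI_\cG(n_i,A,2^i\rho)$ holds for $i=0,\dots,I$, then $\OI_\cS(N,CA,CA\rho)$ holds with
\[
N=CA^2\sum_{i=0}^In_i\log(i+2).
\]
\end{theo}

We add some comments on the entropy condition.

\begin{rem}
The condition extends the classical one. Suppose that $\|f\|_\infty\leq R$ on $\cF$. Then $T(h,r,\delta)$ lies in the $L^2$ ball with center $h$ and radius $r+(\sigma+2R)\sqrt\delta$. Its diameter is at most $4r$ unless $\delta>r^2/(\sigma+2R)^2$. So $\Ent(n,4,\rho)$ follows from $(\sigma+2R)^2\log M(\cF,4\rho)\leq n\rho^2$, which is the equation of \cite{YB}.
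\end{rem}

\begin{rem}
Without a uniform bound the two conditions can be far apart. Let $P$ be the standard Gaussian law, $\sigma=1$ and $\cF=\{f:\|f\|^2+\|f'\|^2\leq1\}$. The ordinary entropy is of order $r^{-2}$ and suggests the rate $n^{-1/4}$. Choose $t$ with $\Pr(X>t)=1/(2n)$. A multiple of $(x-t)_+$ with norm of order $1/t$ belongs to $T(0,\rho,1/(2n))$. Hence $\Ent(n,K,\rho)$ forces $K\rho\geq c/\sqrt{\log n}$ for $n\geq2$.
\end{rem}

\begin{rem}
Theorem \ref{th1} uses the oracle inequality at functions $m$ outside $\cF$. It is not a lower bound on the minimax risk of the model in which $m\in\cF$ is known to hold exactly.
\end{rem}

\subsection{Rate of convergence}

For a fixed class, the losses above do not affect the exponent of the rate. Let $a_\cG$ be the supremum of the $a\geq0$ for which there is a constant $A$ such that $\OI_\cG(n,A,An^{-a})$ holds for all $n$. Define $a_\cV$ and $a_{\Ent}$ in the same way from $\OI_\cV$ and $\Ent$.

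\begin{coro}\label{co2}
For every class bounded in $L^2(P)$, we have $a_\cG=a_\cV=a_{\Ent}$.
\end{coro}

\begin{coro}\label{co3}
Let $\rho_1,\dots,\rho_n$ be positive, with $k\rho_k^2$ non-decreasing and $\sigma/\sqrt n\leq\rho_n\leq\sigma$. Assume $\OI_\cG(k,A,\rho_k)$ for all $k\leq n$ such that $\rho_k\leq2\sigma$. Then $\OI_\cS(CA^2n,CA,CA\rho_n)$ holds.
\end{coro}

Let us return to sparse Hoeffding decompositions. The squared remainders in \cite{HT,KHT} are, up to a constant, sums of terms $\max(\nu_{k,v}^2,d/k)$. Here $\nu_{k,v}$ is the critical radius of an RKHS with eigenvalues $\omega_{v,j}$. The quantity $k\nu_{k,v}^2$ is proportional to $\sum_j\min(1,\omega_{v,j}/\nu_{k,v}^2)$, so it is non-decreasing in $k$. By Corollary \ref{co3}, whenever such a rate holds for Gaussian errors in the stated range, it can be achieved for all sub-Gaussian errors. No relation between the tail exponent $\alpha$ and the smoothness of the kernels is needed. The convex case of Corollary \ref{co1} covers RKHS balls and the classes $\{f:|f_0|+\sum_v\|f_v\|_{\mathcal H_v}\leq R\}$.

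\section{Main arguments of the proofs and motivation for trimming}\label{sec:arg}

\subsection{Sketch of the proofs}

A function in $T(h,r,\delta)$ differs from $h$ in three ways. A part of norm $r$ can be hidden in the approximation error. A part of norm $\sigma\sqrt\delta$ gives an information of order $\delta$ per observation. The rest may be very large, but it is seen only with probability $\delta$. The whole sample therefore carries an information of order $n\delta\ell$ at most, which gives Theorem \ref{th1}.

Conversely, $N$ observations suffice to select among $e^{cN\delta}$ candidates, provided that the loss is the trimmed norm. Selecting in a net of a trimmed ball leads to a new trimmed ball, with $\delta$ divided by $L$ and $r$ multiplied by a constant. After $\log n/\log L$ steps, the trimmed ball has a small diameter. For convex classes, we replace net points by conditional means. The squared errors of the successive steps then add up instead of being multiplied.

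For Theorem \ref{th4}, we denoise each response separately with the help of an auxiliary sample. The Gaussian estimator then treats what is left of the error as an approximation error. For Theorem \ref{th3}, we build levels of rare spikes, each of which encodes the next and larger one. The spikes are visible through light-tailed errors, and hidden among heavy-tailed ones.

\subsubsection{Comparison with related works}

\begin{itemize}
\item Prasadan and Neykov \cite{PN} characterize minimax rates by local entropy for uniformly bounded star-shaped classes. Li and Neykov \cite{LN} study minimax rates under heavy-tailed and sub-Gaussian assumptions. Trimming is what lets us avoid any assumption on the tails of the functions in $\cF$.
\item Lugosi and Mendelson \cite{LM} and Mendelson \cite{M19} obtain Gaussian-type guarantees under heavy tails from an equivalence of moments on the class. Mendelson \cite{M21} weakens the small-ball assumption through lower bounds that are stable under the removal of sample points. Lemma \ref{le1} is a median-of-means tournament in the spirit of \cite{LM}, applied to clipped differences.
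\item Han and Wellner \cite{HW} show that heavy tails can slow down least squares. Theorem \ref{th3} concerns all estimators. Its construction uses the coset coding of Ozarow and Wyner \cite{OW}.
\item DeVore et al.\ \cite{DNPPS} show that the minimax rate on Besov classes is the sum of a noise-free term and a noise term. The proof of Theorem \ref{th4} separates these two costs for any class: it uses only a noise-free oracle inequality and a bound on the ordinary entropy of balls. Including the test point in the fit, as we do there, is a classical device \cite{FW}.
\item The estimator of Theorem \ref{th2}(ii) is an iterated polyhedral estimate in the sense of Juditsky and Nemirovski \cite{JN}. The new point is the choice of the linear tests.
\end{itemize}

\subsection{Standard tools}

Suppose that a test recognizes each of $M\geq2$ laws $\Pi_i$ with probability at least $3/4$. Then any two of them are at total variation distance at least $1/2$. Moreover, Fano's inequality \cite{T} gives, for every law $\Pi$,
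\begin{equation}\label{fano}
\tfrac34\log M-\log2\leq\max_i\mathrm{KL}(\Pi_i,\Pi).
\end{equation}

We also use the \emph{majority bound}, which follows from Hoeffding's inequality. Among $k$ independent events of probability at least $2/3$, more than half occur, except with probability $e^{-k/18}$. It yields the \emph{median trick} of \cite{NY}. Take $k$ independent estimators, each within $t$ of a target with probability at least $2/3$. Choose the one that is the center of the smallest ball containing more than half of them. It is within $3t$ of the target, except with probability $e^{-k/18}$.

Finally, for $u\in L^2(P)$ and $0<\delta<1$, let $t=\inf\{s\geq0:P(|u|>s)\leq\delta\}$ and $\bar u=\mathrm{sign}(u)\min(|u|,t)$. Since $P(|u|>t)\leq\delta\leq P(|u|\geq t)$, the clipped function satisfies
\begin{equation}\label{clip}
\|u\|_{(\delta)}\leq\|\bar u\|,\qquad
\|\bar u\|_\infty\leq\|\bar u\|/\sqrt\delta,\qquad
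u\bar u\geq\bar u^2 .
\end{equation}

\subsection{Selection and denoising}

\begin{lemma}\label{le1}
Let $\cC\subset L^2(P)$ be finite and $0<\delta<1$. There is an estimator $\widehat h\in\cC$ based on $N$ observations such that, for all $m$, all errors in $\cV$ and each $h^*\in\cC$,
\[
\Pr\big(\|\widehat h-h^*\|_{(\delta)}>8\|m-h^*\|+\sigma\sqrt\delta\big)\leq2|\cC|e^{-cN\delta}.
\]
\end{lemma}

\begin{lemma}\label{le2}
Under the assumptions of Theorem \ref{th2}(ii), let $J=\lceil\log_2(2n)\rceil$, $R_{\min}=64K^2\sqrt{J+1}\,\rho$ and $R_{\min}\leq R\leq D$. Put
\[
s=\frac{R}{16K\sqrt{J+1}},\qquad\delta_j=2^{-j},\qquad t_j=s+\sigma\sqrt{\delta_j}.
\]
There are sets $\cU_1,\dots,\cU_J$ with the following properties. The set $\cU_j$ consists of at most $\exp(Cn\delta_j\ell)$ functions $u$ with $\|u\|\leq1$ and $\|u\|_\infty\leq\delta_j^{-1/2}$. Every $g\in\cF$ with $R/4<\|g\|\leq R$ satisfies $\langle g,u\rangle>t_j/4$ for some $j$ and some $u\in\cU_j$.
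\end{lemma}

\begin{lemma}\label{le3}
Assume $\OI_\cG(k,A,r)$, and let $h\in L^2(P)$ and $R>0$. There is an estimator based on $CA^2k$ observations such that, for all $m$, all errors in $\cS$ and each $f^*\in\cF$ with $\|f^*-h\|\leq R$,
\[
\Pr\big(\|\widehat f-f^*\|\leq C_1A(\|m-f^*\|+r)+R/12\big)\geq2/3 ,
\]
where $C_1$ is an absolute constant. If $\sigma\leq r$, there is an estimator for which this holds for each $f^*\in\cF$, without the term $R/12$.
\end{lemma}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}

Fix $h\in\cF$, $r\geq\rho$ and $\delta\in(0,1]$. Let $f_1,\dots,f_M\in T(h,r,\delta)$ be at mutual distances greater than $10Ar$, with $M\geq2$. By \eqref{ball} we can write
\[
f_i-h=(f_i-h)\one_{B_i}+w_i+w_i',\qquad
P(B_i)\leq\delta,\quad\|w_i\|\leq\sigma\sqrt\delta,\quad\|w_i'\|\leq r .
\]
Let $Z_i$ be $(f_i-h)\one_{B_i}/r$ rounded towards zero to an integer, and put $m_i=h+rZ_i+w_i$. Then $\|m_i-f_i\|\leq2r$. When $m=m_i$, with probability at least $3/4$,
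\[
\|\widehat f-f_i\|\leq2Ar+\rho+2r\leq5Ar .
\]
So the estimator recognizes the index $i$.

We first bound $\delta$ from below. Replacing $m_i$ by $h+w_i$ changes the law of the sample by at most $n\delta$ in total variation. By Pinsker's inequality, the laws under $h+w_1$ and $h+w_2$ are within $\sqrt{n\delta}$. Hence $2n\delta+\sqrt{n\delta}\geq1/2$, and
\begin{equation}\label{dlow}
n\delta\geq1/16 .
\end{equation}

Next, one observation is a fixed function of the triple $(X,Z_i(X),w_i(X)+\sigma\varepsilon)$. Define a law on $\mathbb Z$ by $\pi(0)=1-\delta/2$ and $\pi(z)=\delta/(4|z|(|z|+1))$ for $z\neq0$. The divergence of the triple from $P\otimes\pi\otimes\mathcal N(0,\sigma^2)$ is at most
\[
E\big[-\log\pi(Z_i)\big]+\frac\delta2
\leq\frac{3\delta}2+\delta\log\frac4\delta+2E\log(1+|Z_i|).
\]
We have $P(Z_i\neq0)\leq\delta$ and $E|Z_i|\leq2D/\rho$. Jensen's inequality gives $E\log(1+|Z_i|)\leq\delta\log(1+2D/(\rho\delta))$. By \eqref{dlow}, the divergence is at most $C\delta\ell$. Inequality \eqref{fano}, and \eqref{dlow} once more, give $\log M\leq Cn\ell\delta$.
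\hfill$\Box$

\section{Proof of Theorem \ref{th2}}\label{sec:p2}

Fix a countable dense subset $\cF_0$ of $\cF$, and $f^*\in\cF_0$ such that $\beta:=\|m-f^*\|\leq b(m)+\rho$.

\subsection{Arbitrary classes}

\underline{Step 1: a given radius.} Let $r\geq\rho$, $\delta_j=L^{-j}$ and $r_j=(17K)^jr$. Split the sample into $J$ batches of size $CnL\ell$. Since $J\leq C\ell$, this takes $CnL\ell^2$ observations.

Start from a fixed $h_0\in\cF$. For $0\leq j<J$, let $\cC_j$ be a $Kr_j$-net of $T(h_j,r_j,\delta_j)$, so that $\log|\cC_j|\leq n\delta_j$. Select $h_{j+1}\in\cC_j$ by Lemma \ref{le1}, with $\delta=\delta_{j+1}$ and a new batch. Put $\widehat f_r=h_J$.

Assume $\beta\leq r$. We show by induction that $f^*\in T(h_j,r_j,\delta_j)$ as long as no selection fails. This is clear for $j=0$. If it holds for $j$, some $h^*\in\cC_j$ satisfies $\|h^*-f^*\|\leq Kr_j$. Lemma \ref{le1} then gives
\[
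\|h_{j+1}-f^*\|_{(\delta_{j+1})}
\leq8(Kr_j+r)+\sigma\sqrt{\delta_{j+1}}+Kr_j
\leq r_{j+1}+\sigma\sqrt{\delta_{j+1}} .
\]
The conditional probability of failure is at most $2\exp(n\delta_j-cCn\ell\delta_j)$. As $n\delta_j>1/2$ for $j<J$, it is below $e^{-10\ell}$ when $C$ is large.

At the last step $n\delta_J\leq1/2<\log2$, so $T(h_J,r_J,\delta_J)$ has diameter at most $Kr_J$. It contains $h_J$ and $f^*$. Therefore
\begin{equation}\label{fixedr}
\|\widehat f_r-f^*\|\leq A_0r,\qquad A_0=K(17K)^J .
\end{equation}

\underline{Step 2: choice of the radius.} We use Lepski's rule. Let $r$ run over $\rho,2\rho,4\rho,\dots$, up to the first value that is at least $D$. The same batches serve for all $r$. There are at most $16\ell^2$ pairs $(r,j)$. So, with probability at least $3/4$, inequality \eqref{fixedr} holds for all grid values $r\geq\beta$.

Let $\widehat r$ be the smallest grid value $r$ such that $\|\widehat f_r-\widehat f_{r'}\|\leq2A_0r'$ for all grid values $r'\geq r$. Put $\widehat f=\widehat f_{\widehat r}$. If $r^*$ is the smallest grid value that is at least $\beta$, then $\widehat r\leq r^*$, and
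\[
\|\widehat f-f^*\|\leq3A_0r^*\leq6A_0(b(m)+\rho).
\]
If there is no such value, then $\beta>D$ and $\|\widehat f-f^*\|\leq2D\leq2\beta$. In both cases $\|\widehat f-m\|\leq7A_0(b(m)+\rho)$, and $7A_0\leq A'$.
\hfill$\Box$

\subsection{Convex symmetric classes}

We use the notation of Lemma \ref{le2}.

\underline{Step 1: one round.} A round starts from $h\in\cF$ and a radius $R\in[R_{\min},D]$, and uses new observations. For $u\in\cU_j$, let $\widehat e(u)$ be the median of the means of $(Y-h(X))u(X)$ over $Cn\delta_j\ell$ disjoint blocks of size $1024(R/s)^2/\delta_j$. The same observations serve for all $j$ and $u$. Since $n\delta_j\geq1/4$, a round needs at most $CK^2n\ell^2$ of them. The round returns the first $f\in\cF_0$ such that
\begin{equation}\label{poly}
\|f-h\|\leq R\quad\text{and}\quad
|\langle f-h,u\rangle-\widehat e(u)|\leq t_j/4\quad\text{for all } j \text{ and } u\in\cU_j .
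\end{equation}
If there is none, it returns $h$.

Assume $\|h-f^*\|\leq R$ and $\beta\leq s/8$. The variable $(Y-h(X))u(X)$ has mean $\langle m-h,u\rangle$. Its second moment is at most
\[
\sigma^2+4R^2/\delta_j\leq4(R/s)^2t_j^2/\delta_j .
\]
By Chebyshev's inequality, each block mean is within $t_j/8$ of its expectation with probability at least $3/4$. By the majority bound and a union bound, the same is true of all the $\widehat e(u)$, except with probability $e^{-10\ell}$ when $C$ is large.

In that case $f^*$ satisfies \eqref{poly}. For any solution $f$, the function $g=(f-f^*)/2$ belongs to $\cF$, has norm at most $R$, and satisfies $\langle g,u\rangle\leq t_j/4$ for all $j$ and $u\in\cU_j$. By Lemma \ref{le2}, $\|f-f^*\|\leq R/2$.

\underline{Step 2: iteration.} Start from $h_0=0$ and run the rounds with radii $R_i=2^{-i}D$, as long as $R_i\geq R_{\min}$. There are at most $2\ell$ rounds. Let $i^*$ be the first index such that
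\[
R_{i^*}<\max\big(R_{\min},\,128K\sqrt{J+1}\,\beta\big).
\]
Step 1 applies to all earlier rounds. So, with probability at least $3/4$, we have $\|h_{i^*}-f^*\|\leq R_{i^*}$. Each later round $i$ moves the estimator by at most $R_i$. The final estimator is thus within $3R_{i^*}\leq CK^2\sqrt\ell\,(b(m)+\rho)$ of $f^*$.
\hfill$\Box$

\section{Proof of Theorem \ref{th3}}\label{sec:p3}

Throughout this section, $n$ is large in terms of $p$.

\subsection{An intermediate lemma}

\begin{lemma}\label{le4}
For each $k\geq1$ there is a linear map $\Phi_k:\mathbb F_2^k\times\mathbb F_2^k\to\mathbb F_2^{16k}$ with two properties.
\begin{itemize}
\item[(a)] The images of distinct inputs differ in at least $4k$ positions.
\item[(b)] For fixed $z$ and uniform $U$, any set of at most $k/16$ coordinates of $\Phi_k(z,U)$ is uniformly distributed.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the matrix of $\Phi_k$ uniformly. By Hoeffding's inequality, (a) fails with probability at most $4^ke^{-2k}<0.55$. Property (b) can fail only if a non-empty set of at most $k/16$ coordinates of $U\mapsto\Phi_k(0,U)$ has zero sum. This is impossible for $k<16$. For $k\geq16$ it has probability at most $2^{-k}(256e)^{k/16}<0.02$.
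\end{proof}

\subsection{Construction of the class}

Let $\theta=1/(4p+4)$ and $c=\theta/24$. Let $V$ be the power of two in $(\sqrt n/2,\sqrt n]$, and put
\[
Q=\lceil L^4\rceil,\qquad\Gamma=16(1+Q\log_2V),\qquad
J=\Big\lfloor\frac{\theta\log n}{6\log L}\Big\rfloor .
\]
Then $\Gamma\leq L^6$, $\Gamma^J\leq n^\theta$, $4\leq J\leq\log n$ and $2^J\geq\exp(c\log n/\log L)$. For $1\leq j\leq J$, let $k_j=\Gamma^{J-j}$.

Choose disjoint cells $\cX(j,i,x,t,s)$, each of probability $3/(nQ)$, indexed by
\[
j\leq J,\qquad i\leq16k_j,\qquad x\in\{0,1\},\qquad t\leq Q,\qquad s\leq V .
\]
Their total probability is at most $6n^{\theta-1/2}\leq1/2$. The cells with first index $j$ form \emph{level $j$}. Choose one more disjoint set $\cX_*$ of probability $n^{-2}$, called level $J+1$.

A configuration of level $j\leq J$ consists of a word $W_j\in\{0,1\}^{16k_j}$ and of indices $s_{jit}\leq V$. It defines the set
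\[
S_j=\bigcup_{i,t}\cX(j,i,W_{ji},t,s_{jit}),\qquad P(S_j)=\delta_j:=48k_j/n .
\]
A configuration is described by exactly $16k_j(1+Q\log_2V)=\Gamma k_j$ bits, that is $k_{j-1}$ bits if $j\geq2$.

The free parameters are a bit $\xi$, vectors $U_j\in\mathbb F_2^{k_j}$, and all the indices $s_{jit}$. Put $z_J=\xi$. For $j=J,\dots,1$, put $W_j=\Phi_{k_j}(z_j,U_j)$ and, if $j\geq2$, let $z_{j-1}$ be the description of the configuration of level $j$. The class $\cF$ consists of the functions
\[
f=\sum_{j=1}^Ja_j\one_{S_j}+(-1)^\xi2^J\rho\,n\one_{\cX_*},\qquad
a_j=\frac{2^{j-1}\rho}{\sqrt{\delta_j}},\qquad\rho=8\sqrt{\delta_1\log n}.
\]
The restriction of $f$ to level $j\leq J+1$ has norm $2^{j-1}\rho$. We have $\rho\geq n^{-1/2}$ and $\|f\|\leq2^{J+1}\rho\leq1$. Since $a_j=8\sqrt{\log n}\,(2\sqrt\Gamma)^{j-1}$, we also have
\begin{equation}\label{amp}
8\sqrt{\log n}\leq a_j\leq n^\theta-2 .
\end{equation}

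\subsection{Proof of (i)}

Flag an observation of level $j\leq J$ if $Y>a_j/2$. A flagged observation in a cell $\cX(j,i,x,t,s)$ votes for all the words in the image of $\Phi_{k_j}$ whose $i$-th bit is $x$. Let $\widehat W_j$ be a word of this image with the most votes. It determines an estimate of $z_j$, hence a function of norm $2^j\rho$ on level $j+1$. Let $\widehat f$ be the sum of these $J$ functions.

Given $m$, let $f\in\cF$ attain $b=b(m)$. Consider a level $j\leq J$ with $60b\leq2^{j-1}\rho$. By \eqref{amp}, the probability that an observation falls in level $j$ with a flag different from $\one_{S_j}(X)$ is at most
\[
\Pr(|m-f|(X)\geq a_j/4)+\Pr(|\varepsilon|\geq a_j/4)
\leq\frac{16b^2}{a_j^2}+\frac2{n^2}\leq\frac{\delta_j}{100}.
\]
Fix another word $W'$ of the image. Let $\Delta\in\{-1,0,1\}$ be the contribution of one observation to the votes of $W_j$ minus those of $W'$. By Lemma \ref{le4}(a), $\Pr(\Delta=1)\geq0.24\,\delta_j$, while $\Pr(\Delta=-1)\leq0.01\,\delta_j$. So $E2^{-\Delta}\leq1-0.11\,\delta_j$, and
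\[
\Pr(\widehat W_j\neq W_j)\leq4^{k_j}e^{-0.11n\delta_j}\leq e^{-3k_j}.
\]
The $k_j$ are distinct positive integers, so these probabilities sum to less than $1/4$. If all such levels are decoded correctly, then
\[
\|\widehat f-f\|^2\leq\rho^2+\sum_{j:\,2^{j-1}\rho<60b}(2^{j+1}\rho)^2\leq\rho^2+\tfrac43(240b)^2 .
\]
Hence $\|\widehat f-m\|\leq300b+\rho$.
\hfill$\Box$

\subsection{Proof of (ii)}

Draw the free parameters independently and uniformly, and condition on the design points. Let $\cY_j$ be the vector of responses in level $j$.

\underline{Step 1: one bit is almost invisible.} Fix $j$ and integrate out the indices $s_{jit}$. Given $W_j$, the groups of responses with different $i$ are independent. The law $\Pi_{i,x}$ of group $i$ depends only on $x=W_{ji}$. Let $\eta_i$ be the total variation distance between $\Pi_{i,0}$ and $\Pi_{i,1}$.

Fix $x$ and $t$, and let $N_s$ be the number of design points in $\cX(j,i,x,t,s)$. Under $\Pi_{i,x}$, the responses in these $V$ cells have likelihood ratio $V^{-1}\sum_s\lambda_s$ with respect to pure noise. Here $\lambda_s$ is the product of $q(Y-a_j)/q(Y)$ over the points in cell $s$. Under pure noise, the $\lambda_s$ are independent with mean one. If $N_s=0$, then $\lambda_s=1$. If $N_s=1$, then $\mathrm{var}(\lambda_s)\leq n^{p\theta}$, by \eqref{tail} and \eqref{amp}. The distance to pure noise is therefore at most
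\[
\frac{\#\{s:N_s\geq2\}}V+\frac{\sqrt{n^{p\theta}\,\#\{s:N_s=1\}}}{2V}.
\]
Put $\mu=3L/Q$. Then $\Pr(N_s=1)\leq\mu$ and $\Pr(N_s\geq2)\leq\mu^2/2$. We sum over $x$ and $t$, and average over the design. Since $3LQ\leq n^\theta$, we get
\begin{equation}\label{eta}
E\eta_i\leq Q\Big(\mu^2+\sqrt{\mu n^{p\theta}/V}\Big)
\leq\frac9{L^2}+\sqrt2\,n^{-1/8}\leq\frac{10}{\log^2n}.
\end{equation}

\underline{Step 2: a level hides its message.} Write $\Pi_{i,x}=(1-\eta_i)\Pi_i'+\eta_i\Pi_{i,x}''$, where the law $\Pi_i'$ does not depend on $x$. We can thus generate $\cY_j$ by reading each bit $W_{ji}$ independently with probability $\eta_i$, and ignoring the other bits.

Now integrate out $U_j$ as well. If at most $k_j/16$ bits are read, Lemma \ref{le4}(b) shows that they are uniform, whatever $z_j$. Call \emph{neutral} the law that $\cY_j$ would have if $W_j$ were uniform on $\{0,1\}^{16k_j}$. By Markov's inequality, the law of $\cY_j$ given $z_j$ is within $e_j=16\sum_i\eta_i/k_j$ of the neutral law. By \eqref{eta}, $Ee_j\leq2560/\log^2n$.

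\underline{Step 3: removing the levels in turn.} The parameters $U_1$ and $(s_{1it})$ affect only $\cY_1$. So we can replace $\cY_1$ by an independent vector with the neutral law, at a cost $e_1$ in total variation. After this replacement, $U_2$ and $(s_{2it})$ affect only $\cY_2$, which can be replaced at a cost $e_2$. We continue up to level $J$. The resulting responses do not depend on $\xi$, unless a design point falls in $\cX_*$.

The laws of the sample given $\xi=0$ and given $\xi=1$ are therefore at distance at most
\[
2\sum_{j=1}^JEe_j+\frac Ln\leq\frac{5120}{\log n}+\frac Ln\leq\frac13 .
\]
Every guess of $\xi$ is wrong with probability at least $1/3$. Two functions of $\cF$ with different values of $\xi$ are at distance at least $2^{J+1}\rho$. So every estimator has an error of at least $2^J\rho$ with probability at least $1/3$, on average over the parameters.
\hfill$\Box$

\section{Proof of Theorem \ref{th4}}\label{sec:p4}

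Fix $f^*\in\cF$ with $\beta:=\|m-f^*\|\leq b(m)+\rho$. Put $r_i=2^i\rho$ and $R_i=12C_1Ar_i$. We construct $h_I,\dots,h_0$ in this order, each from new observations.

At step $i$, we apply Lemma \ref{le3} with $k=n_i$ and $r=r_i$. We repeat it $C\log(i+2)$ times and use the median trick. This multiplies the error bound by three and reduces the probability of failure to $1/(8(i+1)^2)$. These probabilities sum to less than $1/4$, and the total sample size is as stated.

At step $I$, we use the last assertion of the lemma, since $\sigma\leq r_I$. It gives $\|h_I-f^*\|\leq3C_1A(\beta+r_I)$. At step $i<I$, we take $h=h_{i+1}$ and $R=R_{i+1}$, and we project the result on the closed ball with this center and radius. If $\beta\leq r_i$ and $\|h_{i+1}-f^*\|\leq R_{i+1}$, the projection does not increase the distance to $f^*$, and
\[
\|h_i-f^*\|\leq6C_1Ar_i+R_{i+1}/4=R_i .
\]
In all cases $\|h_i-h_{i+1}\|\leq R_{i+1}$.

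If $\beta\leq r_I$, let $i^*$ be the smallest index with $\beta\leq r_{i^*}$. Then $\|h_0-f^*\|\leq3R_{i^*}$, and $r_{i^*}\leq\max(\rho,2\beta)$. If $\beta>r_I$, then $\|h_0-f^*\|\leq6C_1A\beta+2R_I\leq30C_1A\beta$. In both cases $\|h_0-m\|\leq CA(b(m)+\rho)$.
\hfill$\Box$

\section{Proofs of the Corollaries}\label{sec:pc}

\underline{Corollary \ref{co1}.} Take $D=n^\kappa\rho$, so that $\ell\leq C'\log n$. Theorem \ref{th1} gives $\Ent(C'n\log n,10A,\rho)$. Apply Theorem \ref{th2}(i) with $L=2\exp(\sqrt{\log n})$, for which $J\leq C'\sqrt{\log n}$. In the convex symmetric case, apply Theorem \ref{th2}(ii).

\medskip
\underline{Corollary \ref{co2}.} Clearly $a_\cV\leq a_\cG$. For remainders of order $n^{-a}$ we have $\ell=O(\log n)$, and finitely many values of $n$ can be handled by increasing $A$. So Theorem \ref{th1} gives $a_\cG\leq a_{\Ent}$. For $0<\gamma<1$, apply Theorem \ref{th2}(i) with $L=2n^\gamma$. Then $J\leq1+1/\gamma$, so $A'$ is bounded, and $a_\cV\geq a_{\Ent}/(1+\gamma)$. Let $\gamma$ tend to zero.

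\medskip
\underline{Corollary \ref{co3}.} Apply Theorem \ref{th4} with $\rho=\rho_n$ and $n_i=\lceil n/4^i\rceil$. For $i\leq I$ we have $\rho_{n_i}\leq2^i\rho_n\leq2\sigma$, so its assumption holds. Moreover $4^I\leq4n$, so $n_i\leq5n/4^i$ and $N\leq CA^2n$.
\hfill$\Box$

\section{Proofs of Section \ref{sec:arg}}\label{sec:pl}

\subsection{Proof of Lemma \ref{le1}}

Form as many disjoint blocks of size $\lceil64/\delta\rceil$ as possible. There are at least $N\delta/65-1$ of them. For $g,h\in\cC$, let $u=g-h$, and let $\bar u$ be as in \eqref{clip}. We say that $h$ \emph{beats} $g$ if the mean of
\[
\Big(Y-\frac{g(X)+h(X)}2\Big)\bar u(X)
\]
is negative on more than half of the blocks. Exchanging $g$ and $h$ changes the sign, so two functions cannot beat each other. Let $\widehat h$ minimize
\[
w(h)=\max\{\|g-h\|_{(\delta)}:\ g\in\cC,\ h\text{ does not beat }g\}.
\]

Put $r=\|m-h^*\|$ and $s=8r+\sigma\sqrt\delta$. Consider $g\in\cC$ with $\|g-h^*\|_{(\delta)}>s$. Let $u=g-h^*$ and $a=\|\bar u\|$, so that $a>s$. By \eqref{clip}, the variable used to compare $h^*$ with $g$ is at most
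\[
Z=(m-h^*)(X)\,\bar u(X)+\sigma\varepsilon\,\bar u(X)-\bar u(X)^2/2 .
\]
Using \eqref{clip} again,
\[
EZ\leq ra-\frac{a^2}2\leq-\frac{3a^2}8,\qquad
(EZ^2)^{1/2}\leq\frac a{\sqrt\delta}\Big(r+\sigma\sqrt\delta+\frac a2\Big)\leq\frac{3a^2}{2\sqrt\delta}.
\]
By Chebyshev's inequality, the mean of $Z$ on a block is negative with probability at least $3/4$. By the majority bound, $h^*$ beats all such $g$, except with probability $2|\cC|e^{-cN\delta}$.

On this event $w(\widehat h)\leq w(h^*)\leq s$. One of $\widehat h$ and $h^*$ does not beat the other, so $\|\widehat h-h^*\|_{(\delta)}\leq s$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{le2}}

Let $G=\{g\in\cF:\|g\|\leq R\}$ and $T_j=T(0,s,\delta_j)$. Note that $s\geq4K\rho$. For $0\leq j\leq J$, let $\cN_j$ be a $Ks$-net of $T_j$ that contains $0$. By \eqref{ent}, $|\cN_j|\leq e^{n\delta_j}$, and in particular $\cN_J=\{0\}$.

\underline{Step 1: successive conditional means.} Let $g$ be uniform on a finite subset of $G$ whose elements have norm greater than $R/8$. Put $g_{-1}=g$. For $0\leq j\leq J$, let $Q_j$ be a nearest point of $\cN_j$ to $g_{j-1}$, and let $g_j=E(g_{j-1}\mid Q_j)$. The $\sigma$-fields generated by the $Q_j$ decrease, so $g_j=E(g\mid Q_j)$. By convexity, $g_j\in G$.

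Let $p_j=\Pr(g_{j-1}\notin T_j)$, so that $p_0=0$. The distance $\|g_{j-1}-Q_j\|$ is at most $Ks$ if $g_{j-1}\in T_j$, and at most $R$ in any case. Hence
\[
E\|g_{j-1}\|^2-E\|g_j\|^2=E\|g_{j-1}-g_j\|^2\leq E\|g_{j-1}-Q_j\|^2\leq K^2s^2+R^2p_j .
\]
Since $Q_J=0$, we also have $E\|g_{J-1}\|^2\leq K^2s^2+R^2p_J$. Summing,
\[
\frac{R^2}{64}<E\|g\|^2\leq\frac{R^2}{256}+R^2\sum_{j=1}^Jp_j .
\]
So $p_j\geq1/(100J)$ for some $j\geq1$.

\underline{Step 2: one batch of tests.} For this $j$, the variable $g_{j-1}$ takes at most $e^{2n\delta_j}$ values. For each value $v\notin T_j$, let $u_v=\bar v/\|\bar v\|$, with clipping at $\delta_j$. By \eqref{clip}, $\|u_v\|_\infty\leq\delta_j^{-1/2}$ and
\[
E\big(\langle g,u_v\rangle\mid g_{j-1}=v\big)=\langle v,u_v\rangle\geq\|v\|_{(\delta_j)}>t_j .
\]
As $\langle g,u_v\rangle\leq R$, the conditional probability that $\langle g,u_v\rangle>t_j/2$ is at least $s/(2R)$. We say that $u_v$ \emph{detects} $g$ in that case. The batch of functions $u_v$ thus detects a fraction at least $\tau=s/(200JR)$ of the finite set.

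\underline{Step 3: greedy covering.} Take an $(s/4)$-net of $G$. By \eqref{ent} with $\delta=1$, it has at most $e^n$ points. Apply Steps 1 and 2 to its points of norm greater than $R/8$. Add the batch to the corresponding set $\cU_j$, remove the detected points, and repeat. No point is left after $1+n/\tau$ batches.

Since $K\leq D/\rho$, we have $\log(1+n/\tau)\leq C\ell$. Since $n\delta_j\geq1/4$, this gives $|\cU_j|\leq\exp(Cn\delta_j\ell)$. Finally, any $g\in G$ with $\|g\|>R/4$ is within $s/4$ of a net point of norm greater than $R/8$. If $u\in\cU_j$ detects that point, then $\langle g,u\rangle>t_j/2-s/4\geq t_j/4$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{le3}}

Let $\mathcal A$ be the procedure that adds simulated $\mathcal N(0,\sigma^2)$ errors to $k$ responses and then applies the estimator given by $\OI_\cG(k,A,r)$. It satisfies the same oracle inequality for noise-free data.

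\underline{Step 1: random responses.} Let $(X,\widetilde Y)$ be any pair with $X\sim P$, and put $v^2=E(\widetilde Y-f^*(X))^2$. We claim that the output of $\mathcal A$ on $k$ independent copies of this pair satisfies, for all $t>0$,
\begin{equation}\label{rand}
\Pr\big(\|\mathcal A-f^*\|>(A+1)t+r\big)\leq\tfrac14+v^2/t^2 .
\end{equation}
Realize $\widetilde Y$ as $\varphi(X,U)$, with $U$ uniform and independent of $X$. Partition $\cX$ into finitely many cells of probability at most $\eta$, and attach an independent uniform variable to each cell. Put $m'(x)=\varphi(x,U_x)$, where $U_x$ is the variable of the cell of $x$. Then $E\|m'-f^*\|^2=v^2$.

The oracle inequality for $m'$ and Markov's inequality prove \eqref{rand} for the sample $(X_i,m'(X_i))_{i\leq k}$. Its law is within $k^2\eta$ of that of $k$ copies of $(X,\widetilde Y)$, because the two agree when the $X_i$ fall in distinct cells. Let $\eta$ tend to zero.

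If $\sigma\leq r$, take $\widetilde Y=Y$ and $t=\sqrt{12}\,(\|m-f^*\|+r)$. This proves the last assertion of the lemma. From now on $\sigma>r$, and we write $\beta=\|m-f^*\|$.

\underline{Step 2: a finite list.} Let $\cC$ be the set of points of a fixed $2r$-net of $\cF$ that are within $R'=R+2r$ of $h$. If $\cC$ is empty, the estimator returns $h$. Under the assumption of the lemma, $\cC$ contains some $h^*$ with $\|h^*-f^*\|\leq2r$.

The Gaussian estimator recognizes each element of $\cC$ with probability at least $3/4$. If $|\cC|\geq2$, Pinsker's inequality forces $kR'^2/\sigma^2\geq1/4$. Apply \eqref{fano}, with $\Pi$ the law of the Gaussian sample when $m=h$. It gives
\begin{equation}\label{list}
\sigma^2\log|\cC|\leq5kR'^2 ,
\end{equation}
which also holds if $|\cC|=1$.

\underline{Step 3: denoising.} Take an auxiliary sample of size $k'\geq k$. For a pair $(x,y)$, let $\widehat h$ be the least squares fit over $\cC$ to the auxiliary sample together with $(x,y)$. Ties are broken by a fixed order. Put $\psi(x,y)=\widehat h(x)$.

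Let $(X,Y)$ be a new observation, and let $\|\cdot\|_*$ be the empirical norm on the $k'+1$ design points. By exchangeability,
\[
E\big(\psi(X,Y)-m(X)\big)^2=E\|\widehat h-m\|_*^2 .
\]
Comparing the least squares criterion at $\widehat h$ and at $h^*$ gives
\[
\|\widehat h-h^*\|_*\leq2\|m-h^*\|_*+2\sigma W/\sqrt{k'+1}.
\]
Here $W$ is the largest positive part of the inner products of the error vector with the non-zero vectors of sample values of $g-h^*$, $g\in\cC$, scaled to Euclidean norm one. It is zero if there is no such vector. Given the design, these inner products are sub-Gaussian, so $EW^2\leq5\log|\cC|$. With \eqref{list}, we obtain
\begin{equation}\label{den}
E\big(\psi(X,Y)-f^*(X)\big)^2\leq C(\beta+r)^2+C(k/k')R^2 .
\end{equation}

\underline{Step 4: conclusion.} Take $k$ new observations and apply $\mathcal A$ to the pairs $(X_i,\psi(X_i,Y_i))$. Given the auxiliary sample, these pairs are independent and identically distributed, so \eqref{rand} applies. Let $t^2$ be twelve times the right-hand side of \eqref{den}, and average over the auxiliary sample. With probability at least $2/3$,
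\[
\|\mathcal A-f^*\|\leq(A+1)t+r\leq C_1A(\beta+r)+CA\sqrt{k/k'}\,R .
\]
The last term is at most $R/12$ when $k'$ is a large enough multiple of $A^2k$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{B83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.

\bibitem{B04} L. Birg\'e. Model selection for Gaussian regression with random design. \emph{Bernoulli} 10, 2004.

\bibitem{DNPPS} R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel. Optimal recovery meets minimax estimation. Preprint, 2025.

\bibitem{DGRC} N. Durrande, D. Ginsbourger, O. Roustant and L. Carraro. ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis. \emph{J. Multivariate Anal.} 115, 2013.

\bibitem{FW} J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.

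\bibitem{HW} Q. Han and J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2019.

\bibitem{HT} S. Huet and M.-L. Taupin. Metamodel construction for sensitivity analysis. arXiv:1701.04671, 2017.

\bibitem{JN} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{KHT} H. Kamari, S. Huet and M.-L. Taupin. Risk upper bounds for RKHS ridge group sparse estimator in the regression model with non-Gaussian and non-bounded error. arXiv:2009.11646, 2020.

\bibitem{KY} V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38, 2010.

\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.

\bibitem{LN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

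\bibitem{LM} G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem{M19} S. Mendelson. An unrestricted learning procedure. \emph{J. ACM} 66, 2019.

\bibitem{M21} S. Mendelson. Extending the scope of the small-ball method. \emph{Studia Math.} 256, 2021.

\bibitem{NY} A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OW} L. Ozarow and A. Wyner. Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.} 63, 1984.

\bibitem{PN} A. Prasadan and M. Neykov. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. Preprint, 2024.

\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{T} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

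\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.

\end{thebibliography}

\end{document}
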